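# Ranking Words So That Every Window Is Diverse

Claude

*Autonomous unpublished manuscript*

## Abstract

Semantically diverse word groups can be formed by ranking the vocabulary once and cutting the list into pieces of whatever sizes are needed. We ask whether some list makes all of its pieces diverse. The farthest-first list used for this purpose can fail by an unbounded factor. We prove that every finite metric space has a list in which any $k$ consecutive points, for every $k\ge2$, are at least half as well separated as the best partition into groups of at least $\Lambda k$ points. Here $\Lambda$ is an absolute, though very large, constant. The factor two is optimal for every constant $\Lambda$. Each window of the same list also covers the whole space at the scale set by its length. For cosine distance the factor is $2+\varepsilon$, with $\Lambda=O(1/\varepsilon)$. The list can be computed in polynomial time in the real-RAM model. The proof uses the recent resolution of the Komlós conjecture.

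## 1 Introduction

Chubarian et al. (2021) simplify the input of a language system by replacing each word with a group. They place dissimilar words together, so that context can tell the members of a group apart. Their distance-based method (their Algorithm 3) first ranks the vocabulary, always appending the word farthest from those already ranked. It then cuts the list into consecutive pieces, whose sizes come from a phonetic encoding. The ranking is fixed before the sizes are consulted, so it has to serve pieces of any length in any position. They prove a guarantee for their entropy-based method, but none for this one.

Consider twelve words on three distant topics: animals, colors and verbs of speech. Suppose that the animals are the most spread out and the verbs the least. The farthest-first rule takes one word from each topic and then exhausts the topics in turn. Cutting its list into triples gives

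(cat, red, ask), (dog, cow, pig), (blue, green, pink), (tell, say, speak).

The first group is diverse, but the other three are ordinary clusters. Cycling through the topics would repair this example. In a general vocabulary, however, neighborhoods overlap and contain smaller neighborhoods, and each size of neighborhood calls for a different spacing in the list. This leads to our question:

*"Is there one ranked list that gives nearly optimal diversity however it is cut?"*

We show that there is, for every metric, if a group is compared with groupings whose groups are larger by a constant factor. Such an allowance is unavoidable.

The underlying statement needs no triangle inequality. For any symmetric dissimilarity on $n$ words, one list keeps every two words that are among each other's $t$ nearest neighbors $\Omega(n/t)$ positions apart, for all $t$ at once. For a single $t$ this follows from a classical swapping argument. Applied to all $t$, that argument loses a factor of $\log n$, because every scale rules out a constant fraction of the positions. We remove this loss by building the positions one binary digit at a time.

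We make three contributions.

1. *A list for all group sizes.* We give an algorithm whose windows, in any metric, are within a factor 2 of optimal separation and cover the vocabulary, up to a constant factor in the group size (§3).
2. *Guarantees at all scales.* We prove the spacing bound above with no dependence on the dimension or the number of scales. It gives one vertex ordering for a whole sequence of graphs of geometrically growing degree (§3, §4).
3. *Lower bounds.* In general metrics the factor 2 cannot be improved, and the size factor cannot be below $\ln 4$. Farthest-first and random lists achieve no constant factors (§5).

The results are theoretical. Our constant $\Lambda$ is far too large for real vocabularies, where the explicit logarithmic bound of §3.2 is the better one.

## 2 Related work

Partitioning into diverse groups is known as anticlustering (Späth, 1986; Papenberg and Klau, 2021). The minimum intra-group distance is studied under the name dispersion (Fernández et al., 2013; Tran et al., 2026). In this line of work the number or sizes of the groups are part of the input.

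The farthest-first list of Gonzalez (1985) serves all sizes at once, since each of its *prefixes* is a net (see Eppstein et al., 2015). We ask for an analogue in which every *interval* of the list is both separated and covering.

For one window length, the problem is the max-min $m$-neighbor tour problem of Arkin et al. (1999). At one distance threshold, it becomes a question about graphs of bounded degree. The relevant results are the theorem of Hajnal and Szemerédi (1970) for disjoint groups, and the theorem of Komlós et al. (1998) for sliding windows of fixed length and large $n$. The packing theorem of Sauer and Spencer (1978) handles any one length up to a constant factor, and §3.2 adapts their swapping argument.

All lengths at once have been studied on the line and the circle. There the multiples of a badly approximable number keep $|i-j|\cdot|x_i-x_j|$ bounded below; see Chung and Graham (1981) for the extremal constant on the interval. Our bound $\ln4$ uses the argument of de Bruijn and Erdős (1949). We know of no earlier guarantee for all window lengths in general metrics.

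Repeated halving by low-discrepancy colorings is a standard method for sampling (Matoušek, 1999), and Alon (1992) used repeated splitting for graph coloring. Halving alone leaves a bounded number of close neighbors at each scale. The additional step here is to separate these pairs exactly, while keeping all the remaining scales balanced. Our main external tool is the Komlós theorem of Guo et al. (2026a,b). The greedy choice of disjoint neighborhoods in §3.3 is the usual Vitali argument, applied to the same radii by Jung et al. (2020).

## 3 Algorithms for Diverse Ranking

### 3.1 Diverse Lists

Let $V$ be a vocabulary of $n\ge2$ words. A *dissimilarity* is a symmetric function $d:V\times V\to[0,\infty)$ with $d(v,v)=0$. A *list* is a bijection $\pi:V\to\{1,\dots,n\}$, and a *window* is a nonempty set of words in consecutive positions.

The *separation* $\operatorname{sep}(W)$ is the least distance between distinct words of $W$. The separation of a grouping is the least separation of its groups. For $s\ge2$, let $\operatorname{OPT}(s)$ be the largest separation of a grouping of $V$ whose groups all have at least $\min(s,n)$ words. This is nonincreasing in $s$.

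For $\Lambda,\beta\ge1$, a list is **$(\Lambda,\beta)$-diverse** if every window $W$ with at least two words satisfies

$$\operatorname{sep}(W)\ \ge\ \operatorname{OPT}(\Lambda|W|)/\beta .$$

If such a list is cut into pieces of unequal sizes, each piece receives the guarantee for its own size.

Write $B(u,r)=\{w:d(u,w)\le r\}$. The *mutual rank* of distinct words is

$$R(u,v)=\max\{|B(u,d(u,v))|,\ |B(v,d(u,v))|\}.$$

For every word $u$ and every $t\ge0$,

$$|\{v\ne u:R(u,v)\le t\}|\le t. \tag{1}$$

Indeed, if $v$ is the farthest word from $u$ in this set, then the whole set lies in $B(u,d(u,v))$.

Finally, for $t>0$, let $r_t(v)$ be the least radius for which $B(v,r_t(v))$ has at least $\min(t,n)$ words.

### 3.2 Swap-Based Ranking

Put $\lambda=6+4\ln n$, which is about 50 for 63,000 words. Call a pair *violated* if $|\pi(u)-\pi(v)|<n/(\lambda R(u,v))$.

**Algorithm 1** Swap-Based Ranking

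```
1: start from any list
2: while some word u is in a violated pair do
3:     swap u with a word w such that afterwards
       neither u nor w is in a violated pair
4: return the list
```

**Proposition 1.** *For every dissimilarity, step 3 is always possible. Algorithm 1 stops after at most $n^2$ swaps, with no violated pair.*

### 3.3 Discrepancy-Based Ranking

Let $\kappa$ be the constant of the Komlós theorem, stated in §4. Set

$$K=9\kappa,\quad A=36K^2,\quad M=16A,\quad \Lambda=2K\cdot4^M,\quad L=\lfloor\log_2n\rfloor .$$

The algorithm keeps three kinds of data balanced.

- *Neighbors.* For $0\le j\le L$, let $G_j$ be the graph of pairs with $R(u,v)\le2^j$. Let $N_j(u)$ be the set of neighbors of $u$ in $G_j$. By (1), $|N_j(u)|\le2^j$.
- *Disjoint neighborhoods.* For $0\le j\le L$ and each $v$, choose a set $S_v$ of exactly $2^j$ words in $B(v,r_{2^j}(v))$. Scan the words in nondecreasing order of $r_{2^j}(v)$, and keep $S_v$ if it is disjoint from the sets already kept. Call the resulting family $\mathcal P_j$.
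- *Embeddings.* If vectors $x_v$ of norm at most 1 are given, let $\bar x$ be their mean and put $z_v=(x_v-\bar x)/2$. Otherwise put $z_v=0$.

After $i$ rounds, each word has an address $p_i(v)\in\{0,\dots,2^i-1\}$. Two words are *near at level $i$* if $|p_i(u)-p_i(v)|\le1$.

**Algorithm 2** Discrepancy-Based Ranking

```
1: p_0(v) ← 0 for all v
2: for i = 0, ..., L−1 do
3:     if M divides i then
4:         partition the edges of G_i whose ends are near at level i
           into matchings E_0, ..., E_{M/2−1} (some may be empty)
5:     t ← floor((i mod M)/2)
6:     choose signs χ: V → {−1,+1} by Lemma 1, so that the ends of each
       edge of E_t get opposite signs if i is even, equal signs if i is odd
7:     p_{i+1}(v) ← 2 p_i(v) + (1 + χ(v))/2 for all v
8: return V sorted by p_L, breaking ties arbitrarily
```

**Theorem 1.** *For every dissimilarity, Algorithm 2 returns a list with the following properties, where $\Lambda$ is an absolute constant.*

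*(a) For all distinct words $u,v$,*
$$|\pi(u)-\pi(v)|\ge\frac{n}{\Lambda R(u,v)}.$$

*(b) If $d$ is a metric, then for every window $W$ and every word $v$,*
$$\min_{w\in W}d(v,w)\le3\,r_{\Lambda n/|W|}(v).$$

*(c) If vectors $x_v$ of norm at most 1 are given, then every window satisfies*
$$\Big\|\sum_{v\in W}(x_v-\bar x)\Big\|_2\le\Lambda\sqrt{|W|}.$$

*The algorithm is deterministic, and takes polynomial time in the unit-cost real-RAM model with square roots.*

Part (b) is optimal up to its two constants, for each word $v$ separately. Any list contains $C=\lfloor n/k\rfloor$ disjoint windows of length $k$. Fewer than $C$ words are strictly closer to $v$ than $r_C(v)$, so one of these windows contains none of them.

**Corollary 1.** *(a) If $d$ is a metric, the list is $(\Lambda,2)$-diverse.*

*(b) Suppose the $x_v$ are unit vectors, and the algorithm is run with their Euclidean distances. For every integer $q\ge1$, the list is $(q\Lambda,\,2+2/q)$-diverse for the cosine distance $1-\langle x_u,x_v\rangle$.*

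*(c) In the setting of (b), let $k\ge2$ divide $n$, and cut the list into groups of $k$ words. The mean intra-group cosine distance is within $\Lambda^2/(k-1)$ of its maximum over all groupings into groups of $k$ words.*

*Parts (a) and (b) also hold for Algorithm 1, with $\lambda$ in place of $\Lambda$.*

The quantity in (c) is the diversity measure reported by Chubarian et al. (2021). Theorem 1(a) also has a form for graphs.

**Corollary 2.** *Let $H_0,H_1,\dots$ be graphs on the same $n$ vertices, where $H_j$ has maximum degree at most $2^j$. There is one ordering of the vertices in which, for every $j$, the ends of every edge of $H_j$ are at least $n/(2^{j+1}\Lambda)$ positions apart.*

## 4 Diverse Ranking as Vector Balancing

We use the following result.

**Komlós theorem** (Guo et al., 2026a,b). *There is an absolute constant $\kappa$ such that any finitely many real vectors $a_1,\dots,a_N$ of Euclidean norm at most 1 have signs $\epsilon_i\in\{-1,1\}$ with $\|\sum_i\epsilon_ia_i\|_\infty\le\kappa$. For a suitable absolute $\kappa$, the signs can be found in deterministic polynomial time in the unit-cost real-RAM model.*

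We take $\kappa$ to be a positive integer. For existence alone, $\kappa=8$ suffices, which gives $\Lambda$ of about $2^{6\cdot10^6}$. Karingula and Lovett (2026) give a short elementary proof of existence with $\kappa=36$.

The *cells of level $i$* are the sets $Q=p_i^{-1}(a)$ for $0\le a<2^i$. A cell may be empty. A word $u$ is *near* this cell if $|p_i(u)-a|\le1$. For $i<L$, each cell has two *children* of level $i+1$.

Addresses that differ by at least 2 still differ by at least 2 after another round. Hence a word that is near a child is near its parent, and words that are not near at one level are never near again.

We call level $i$ *balanced* if the following hold for every cell $Q$ of that level and every $j$ with $i\le j\le L$, where $y=2^{j-i}$.

- **(B1)** $|N_j(u)\cap Q|\le y+Ay^{3/4}$ for every word $u$ near $Q$.
- **(B2)** $\big||S\cap Q|-y\big|\le Ay^{3/4}$ for every $S\in\mathcal P_j$.
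- **(B3)** $\big||Q|-n/2^i\big|\le K$.
- **(B4)** $\|\sum_{v\in Q}z_v\|_2\le A\sqrt{n/2^i}$.

Level 0 is balanced. The first lemma shows that balance can be maintained even when signs are tied together along an arbitrary matching.

**Lemma 1.** *Suppose level $i<L$ is balanced. For every matching $E$ on $V$ and every $\eta\in\{-1,1\}$, there are signs $\chi$ that satisfy $\chi(u)=\eta\chi(v)$ for all $uv\in E$ and make level $i+1$ balanced.*

The reason is that (B1) limits its own complexity. At scale $y$, a word belongs to only $O(y)$ of the sets that must be halved, and each of them tolerates an error of order $y^{3/4}$. After rescaling, this scale contributes $O(y^{-1/2})$ to the squared norm of the word's column. These contributions are summable over $y=2,4,8,\dots$, so the number of scales drops out. The linear bound of Beck and Fiala (1981) would allow an error of order $y$, which is too large.

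The second lemma uses the freedom to tie signs.

**Lemma 2.** *Step 4 of Algorithm 2 is always possible, and all levels are balanced. If $M$ divides $j$ and $j+M\le L$, then no edge of $G_j$ has ends that are near at level $j+M$.*

At level $j$, only boundedly many $G_j$-neighbors of a word are still near it. One round of opposite signs makes the addresses of a matched pair different, and one round of equal signs doubles the difference.

Theorem 1(a) follows because a whole cell lies between two words that are not near. Parts (b) and (c) follow from (B2) and (B4). Appendix B gives the complete proofs.

## 5 Hard Instances

### 5.1 Farthest-First and Random Lists

**Proposition 2.** *For all $m\ge2$ and $0<\varepsilon<1$, there are $m(m+1)$ unit vectors with the following properties under cosine distance. Some grouping into groups of $m$ words has every intra-group distance equal to 1. When any farthest-first list is cut into groups of $m$ words, every group except the first has diameter less than $\varepsilon$.*

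*Proof.* Choose $\varepsilon>\varepsilon_1>\dots>\varepsilon_m>0$. With orthonormal vectors $e_i$ and $e_{i,a}$, put

$$x_{i,a}=\sqrt{1-\varepsilon_i}\,e_i+\sqrt{\varepsilon_i}\,e_{i,a}\qquad(1\le i\le m,\ 0\le a\le m).$$

Distinct words in topic $i$ have distance $\varepsilon_i$, and words in different topics have distance 1. Grouping by $a$ gives the first property.

A farthest-first list begins with one word from each topic. From then on, every unlisted word of topic $i$ has distance exactly $\varepsilon_i$ from the list. So the list continues with the remaining $m$ words of topic 1, then those of topic 2, and so on. ∎

Taking $m\ge2\Lambda$ and $\varepsilon<1/\beta$ shows that farthest-first lists are not $(\Lambda,\beta)$-diverse for any constants. Uniformly random lists also fail. Keep $m$ fixed and let the common topic size grow. Then two consecutive words share a topic with probability tending to 1.

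### 5.2 Limits for All Lists

**Theorem 2.** *(a) For every $\Lambda'\ge1$ and $1\le\beta<2$, some finite metric space has no $(\Lambda',\beta)$-diverse list.*

*(b) For every $\beta\ge1$ and $1\le\Lambda'<\ln4$, some finite subset of the real line has no $(\Lambda',\beta)$-diverse list.*

The space in (a) has one good grouping into large groups and another into small groups, and the two are unrelated. Short windows are forced to imitate the second grouping, and they then cannot be assembled into a well separated long window. Together with Corollary 1(a), this shows that 2 is exactly the best distance factor achievable in general metrics with a constant size factor.

## 6 Conclusion

One ranking of a vocabulary can serve every group size. In any metric, all windows can be made separated and covering at once, with the optimal distance factor 2 and a constant factor in size. Two questions remain open. The first is the best size factor, for which our bounds are very far apart. The second is the best distance factor for cosine distance, since the space in Theorem 2(a) is a general metric.

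## Appendix A Notation

- $V$, $n$, $d$: vocabulary, its size, and the dissimilarity
- $\pi$, $W$: a list and a window
- $\operatorname{sep}$, $\operatorname{OPT}(s)$: separation, and its optimum over groupings with groups of at least $\min(s,n)$ words
- $R(u,v)$, $r_t(v)$: mutual rank, and the radius that captures $t$ words
- $G_j$, $N_j(u)$: the graph of pairs of mutual rank at most $2^j$, and a neighborhood in it
- $\mathcal P_j$: disjoint neighborhoods of size $2^j$
- $p_i(v)$, $Q$, $L$: an address, a cell, and the last level
- $\kappa,K,A,M,\Lambda$: absolute constants
- $[m]$: the set $\{1,\dots,m\}$

## Appendix B Proofs

**Proof of Proposition 1.** Put $g=n/\lambda$, and let $u$ be in a violated pair. Exclude a word $w$ if either of the following holds.

1. For some $v\ne u$ with $R(u,v)<g$, we have $|\pi(w)-\pi(v)|<g/R(u,v)$. Here $v=w$ is allowed.
2. For some $v\notin\{u,w\}$, we have $R(w,v)<g/|\pi(u)-\pi(v)|$.

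By (1), at most $g$ words $v$ have $R(u,v)<g$, and the $s$-th smallest value of $R(u,\cdot)$ is at least $s$. So the first rule excludes at most $g+2g(1+\ln n)$ words. By (1) again, the second rule excludes at most

$$\sum_{v\ne u}\frac g{|\pi(u)-\pi(v)|}\le2g(1+\ln n)$$

words. The total is at most $g(5+4\ln n)<n$, so some $w$ is not excluded. The first rule excludes $u$, so $w\ne u$.

Swap $u$ and $w$. The first rule with $v=w$ gives $R(u,w)\ge g$, so this pair is not violated. The two rules also ensure that no other pair containing $u$ or $w$ is violated. All remaining pairs are unchanged, so the number of violated pairs decreases. ∎

**Proof of Lemma 1.** Build a matrix with one column for each word. For every cell $Q$ of level $i$, include the following rows. In the first two types, $j$ ranges over $i<j\le L$ and $y=2^{j-i}$.

1. For each word $u$ near $Q$, the indicator of $N_j(u)\cap Q$, divided by $\sqrt A\,y^{3/4}$.
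2. For each $S\in\mathcal P_j$, the indicator of $S\cap Q$, divided by $\sqrt A\,y^{3/4}$.
3. The indicator of $Q$.
4. For each $e$ in an orthonormal basis of $\operatorname{span}\{z_v:v\in Q\}$, the row with entries $\langle z_v,e\rangle$ for $v\in Q$ and zero elsewhere.

Fix a word $v$, in cell $Q$. A row of type 1 is nonzero at $v$ only if $u\in N_j(v)$ and $u$ is near $Q$. Then $u$ lies in one of the at most three cells that $v$ is near. By (B1) applied to $v$, there are at most

$$3(y+Ay^{3/4})\le6Ay$$

such rows for each $j$. Hence type 1 contributes at most

$$\sum_{y=2,4,8,\dots}\frac{6Ay}{Ay^{3/2}}=\frac6{\sqrt2-1}<15$$

to the squared norm of the column. The sets in each $\mathcal P_j$ are disjoint, so type 2 contributes at most $\sum_y y^{-3/2}<1$. Types 3 and 4 contribute at most 1 each. Every column therefore has norm less than $\sqrt{18}<9/2$.

For each $uv\in E$, replace the columns $a_u,a_v$ by the single column $a_u+\eta a_v$. All columns now have norm less than 9. Apply the Komlós theorem. If the merged column receives sign $\epsilon$, put $\chi(u)=\epsilon$ and $\chi(v)=\eta\epsilon$. Unmatched words keep their own signs. Every row then has inner product at most $9\kappa=K$ with $\chi$ in absolute value.

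Let $Q'$ be a child of $Q$. For any scalar or vector function $f$ on $V$,

$$\sum_{v\in Q'}f(v)=\frac12\Big(\sum_{v\in Q}f(v)\pm\sum_{v\in Q}\chi(v)f(v)\Big). \tag{2}$$

For the sets in rows of types 1 and 2, the signed sum has absolute value at most $K\sqrt A\,y^{3/4}=Ay^{3/4}/6$. Since $7/12<2^{-3/4}$,

$$\tfrac12\big(Ay^{3/4}+\tfrac16Ay^{3/4}\big)\le A(y/2)^{3/4}.$$

Together with (2), this proves (B2) at level $i+1$. It also proves (B1), because a word near $Q'$ is near $Q$.

For (B3), the new error is at most $(K+K)/2=K$.

For (B4), put $\sigma=n/2^i\ge1$. By (B3), $|Q|\le\sigma+K\le2K\sigma$. There are at most $|Q|$ rows of type 4 for $Q$, so $\|\sum_{v\in Q}\chi(v)z_v\|_2\le K\sqrt{2K\sigma}$. Since $K\sqrt{2K}\le(\sqrt2-1)A$, equation (2) gives

$$\Big\|\sum_{v\in Q'}z_v\Big\|_2\le\tfrac12\big(A\sqrt\sigma+K\sqrt{2K\sigma}\big)\le A\sqrt{\sigma/2}.\qquad∎$$

**Proof of Lemma 2.** Suppose level $j$ is balanced. By (B1) with $y=1$, the edges of $G_j$ whose ends are near at level $j$ form a graph of maximum degree at most $3(1+A)\le4A$. Greedy edge coloring partitions it into $8A=M/2$ matchings. Thus step 4 is possible, and Lemma 1 shows by induction that all levels are balanced.

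Now let $M$ divide $j$, with $j+M\le L$, and let $uv$ be an edge of $G_j$. If its ends are not near at level $j$, they are never near again.

Otherwise $uv$ belongs to some $E_t$. Since $M$ is even, round $j+2t$ gives $u$ and $v$ opposite signs. Their new addresses have different parity and so are distinct. Round $j+2t+1$ gives them equal signs, which doubles the difference. They are therefore not near at level $j+2t+2\le j+M$, or at any later level. ∎

**Proof of Theorem 1.** In the final list, the cells of each level occupy consecutive intervals in the order of their addresses.

*(a)* Let $R=R(u,v)$, and let $j$ be the least nonnegative multiple of $M$ with $2^j\ge R$. Put $i=j+M$, so that $2^i<4^MR$.

If $n/2^i<2K$, then $n/(\Lambda R)<2K4^M/\Lambda=1$, and there is nothing to prove.

Otherwise $i\le L$, and by Lemma 2 the words $u,v$ are not near at level $i$. A whole cell of that level lies between them. By (B3), its size is at least

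$$\frac n{2^i}-K\ge\frac n{2^{i+1}}\ge\frac n{\Lambda R}.$$

*(b)* Let $k=|W|$. If $k\le\Lambda$, then $r_{\Lambda n/k}(v)$ is the largest distance from $v$, and the claim is immediate.

Assume $k>\Lambda$. Choose $i$ with $k/8<n/2^i\le k/4$, and put $j=i+M$. Then

$$2^j<8\cdot2^Mn/k\le\Lambda n/k<n,$$

so $j\le L$. By (B3), cells of level $i$ have at most $k/4+K\le3k/8$ words. So $W$ meets at least three of them, and contains one, say $Q$. Since $2^M>A^4$, condition (B2) with $y=2^M$ shows that $Q$ meets every set of $\mathcal P_j$.

By the construction of $\mathcal P_j$, the set $S_v$ meets some kept set $S_w$ with $r_{2^j}(w)\le r_{2^j}(v)$. Possibly $w=v$. By the triangle inequality, every word of $S_w$ is within

$$r_{2^j}(v)+2r_{2^j}(w)\le3r_{\Lambda n/k}(v)$$

of $v$. One of these words lies in $Q\subseteq W$.

*(c)* Let $k=|W|$. At most two cells of level $L$ meet $W$ without being contained in it, and each has at most $K+2$ words. Remove their words from $W$.

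What remains is a union of level-$L$ cells with consecutive addresses. By the usual dyadic decomposition, it is a disjoint union of cells with at most two from each level. If a cell of level $i$ is used, it has at most $k$ words, so (B3) gives $n/2^i\le k+K\le2Kk$. Summing (B4) over these cells gives

$$\Big\|\sum_{v\in W}z_v\Big\|_2\le2(K+2)+2A\sqrt{2Kk}\sum_{h\ge0}2^{-h/2}\le\frac\Lambda2\sqrt k .$$

Since $x_v-\bar x=2z_v$, this proves (c).

*Running time.* There are $L$ rounds. Each builds a matrix with polynomially many rows, using arithmetic and square roots, and calls the Komlós algorithm once. The remaining steps are sorting and greedy selection. ∎

**Proof of Corollary 1.** Let $W$ be a window of $k\ge2$ words, and let $u,v\in W$ have distance $r=\operatorname{sep}(W)$. Their positions differ by less than $k$, so Theorem 1(a) gives $R(u,v)>n/(\Lambda k)$. Thus some ball $B$ of radius $r$ has more than $n/(\Lambda k)$ words. Proposition 1 gives the same conclusion with $\lambda$. We may assume that the benchmark group size is at most $n$, since otherwise the benchmark is $\operatorname{sep}(V)\le r$.

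*(a)* A grouping with groups of at least $\Lambda k$ words has at most $n/(\Lambda k)$ groups. Two words of $B$ share a group, so the grouping has separation at most $2r$.

*(b)* Cosine distance equals $\|x_u-x_v\|_2^2/2$, so it has the same balls and mutual ranks as Euclidean distance. Measure $r$ in cosine distance. A grouping with groups of at least $q\Lambda k$ words has a group containing $q+1$ words of $B$. Let their vectors be $w_0,\dots,w_q$, and let $c$ be the vector at the center of $B$. Then

$$\sum_{i<j}\tfrac12\|w_i-w_j\|_2^2\le(q+1)\sum_i\tfrac12\|w_i-c\|_2^2\le(q+1)^2r.$$

Dividing by $\binom{q+1}2$ gives a pair at cosine distance at most $(2+2/q)r$.

*(c)* A group $W$ of $k$ unit vectors with mean $\bar x_W$ has average pairwise cosine distance $\frac k{k-1}(1-\|\bar x_W\|_2^2)$. Averaging over the groups of any grouping into groups of $k$ words gives

$$\frac k{k-1}\Big(1-\|\bar x\|_2^2-\operatorname{avg}_W\|\bar x_W-\bar x\|_2^2\Big).$$

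The last average is always nonnegative. For our list it is at most $\Lambda^2/k$, by Theorem 1(c). ∎

**Proof of Corollary 2.** The proof of Theorem 1(a) uses only that $R$ is symmetric, is at least 1, and satisfies (1). We may take all $\mathcal P_j$ empty and all $z_v$ zero.

Define $R(u,v)=\min(n,2^{j+1})$, where $j$ is least with $uv\in H_j$. Put $R(u,v)=n$ if there is no such $j$. Condition (1) is trivial for $t\ge n$. For $t<n$, it follows from $\sum_{j:\,2^{j+1}\le t}2^j\le t$. ∎

**Proof of Theorem 2(a).** Choose an integer $a>8\Lambda'$ and put $s=a^3$. Choose a multiple $b$ of $a$ with $b-1\ge8\Lambda's^2$.

*The space.* A *topic* is an injective map $f:[a]\times[a^2]\to[b]$. The words are the triples $(f,i,h)$ with $i\in[a]$ and $h\in[a^2]$. Such a word has *part* $i$ and *color* $f(i,h)$. Each topic has $s$ words, with distinct colors. By symmetry, each part has $n/a$ words and each color has $n/b$ words.

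Distinct words of the same topic have distance 1 if their parts differ, and distance 2 otherwise. Words of different topics have distance

- 4, if their colors agree;
- 3, if their colors differ but the color of one occurs in the topic of the other;
- 2, otherwise.

Suppose $d(u,v)>d(u,w)+d(w,v)$. The three words are distinct, and one term on the right equals 1, say $d(u,w)$. So $u$ and $w$ share a topic. As $d(u,v)\ge3$, the word $v$ has another topic, which gives $d(w,v)\ge2$ and hence $d(u,v)=4$. But then the color of $v$ occurs in the topic of $w$, so $d(w,v)\ge3$. This is a contradiction, so $d$ is a metric.

Grouping by part gives $\operatorname{OPT}(n/a)\ge2$. Grouping by color gives $\operatorname{OPT}(n/b)\ge4$.

Suppose there is a $(\Lambda',\beta)$-diverse list with $\beta<2$. Put $k=\lfloor n/(\Lambda'b)\rfloor$. Since $n\ge b(b-1)$, we have $k\ge2$ and $k\ge n/(2\Lambda'b)$. Take a window $I$ of length $(b/a)k$, and cut it into $b/a$ short windows of length $k$. Then $\operatorname{sep}(I)>1$, and every short window has separation greater than 2.

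*Each short window has a dominant color.* Fix a short window $W$. For distinct colors $c,c'$ present in $W$, write $c\to c'$ if $c'$ occurs in the topic of every word of $W$ with color $c$.

For each such pair, $c\to c'$ or $c'\to c$. Otherwise $W$ would contain two words of different topics at distance 2. Each color has at most $s-1$ outgoing arrows, so at most $2s-1$ colors are present. At most one of them has no outgoing arrow.

Among all words of color $c$, the fraction whose topic contains a given other color is $(s-1)/(b-1)$. So the colors with an outgoing arrow account for at most

$$2s\cdot\frac nb\cdot\frac s{b-1}\le\frac n{4\Lambda'b}\le\frac k2$$

words of $W$. Hence one color accounts for at least $k/2$ words of $W$.

Let $T$ be a set of exactly $b/a$ colors that includes a dominant color of each short window. The number of words of $I$ with color in $T$ is at least

$$\frac ba\cdot\frac k2\ge\frac n{4\Lambda'a}. \tag{3}$$

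*The long window has few such words.* Since $\operatorname{sep}(I)>1$, the window $I$ meets each topic in at most one part. For a uniformly random topic, let $Y_i$ count its words in part $i$ with color in $T$. This variable is hypergeometric, with mean $a$ and variance at most $a$. Therefore

$$\mathbb E\max_iY_i\le a+\Big(\sum_{i=1}^a\operatorname{Var}Y_i\Big)^{1/2}\le2a.$$

There are $n/a^3$ topics, so $I$ has at most $2n/a^2$ words with color in $T$. Comparison with (3) gives $a\le8\Lambda'$, a contradiction. ∎

**Proof of Theorem 2(b).** Let $D=\beta+1$, and take the points $v_i=D^i$ for $1\le i\le n$. Suppose they have a $(\Lambda',\beta)$-diverse list. Fix $m\ge2$ and let $n\ge4m$.

For $2\le j\le2m$, grouping the indices modulo $j$ gives

$$\operatorname{OPT}(\lfloor n/j\rfloor)\ge D^{j+1}-D>\beta(D^j-D).$$

For $i<j$ we have $|v_i-v_j|\le D^j-D$. So $v_i$ and $v_j$ cannot share a window of length at most $\lfloor n/j\rfloor/\Lambda'$. It follows that

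$$|\pi(v_i)-\pi(v_j)|\ge\frac n{\Lambda'j}-2.$$

The positions of $v_1,\dots,v_{2m}$ determine $2m-1$ consecutive gaps, of total length less than $n$. Charge each gap to its endpoint of larger index. Each index is charged at most twice, so

$$n\ge\frac{2n}{\Lambda'}\sum_{j=m+2}^{2m}\frac1j-4m.$$

The sum tends to $\ln2$ as $m\to\infty$. If $\Lambda'<\ln4$, the inequality fails for some fixed $m$ and all large $n$. ∎
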